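# Penalized empirical risk minimization along subsequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider classification on $[0,1]$ when the Bayes rule has an unknown number $K$ of thresholds, at which the regression function jumps. It is known that every estimator has, at some fixed distribution, an excess risk of order at least $1/n$ for infinitely many $n$. We ask which lower bound holds for all large $n$. The exact answer is $n^{-1-1/K}(\log n)^{1-1/K}$, which is $n^{-2}$ for one threshold. We first prove a general theorem on rounding an estimator to moving lattices. It shows that a rounded penalized empirical risk minimizer reaches this rate infinitely often at every distribution, while keeping the rate $(\log n)/n$ throughout. We then prove the matching lower bound, and show that the factor $\log n$ is necessary for any polynomial gain. The results extend to every margin exponent, and to the estimation of a normal mean.

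*Mathematics Subject Classification:* Primary 62G20, secondary 62C20, 11J83.

*Key words:* Threshold-based classifiers, penalization, individual lower bounds, superefficiency, Diophantine approximation.

## 1 Introduction

A minimax lower bound allows the unfavourable distribution to change with the sample size. Bounds that hold at one fixed distribution have been obtained in many classification problems, see for example [Sch97], [AL98], [MM07], [BHM+21], [BHM+23] and [HM26]. They assert that the error is large for infinitely many sample sizes.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. with distribution $P$ on $[0,1]\times\{-1,1\}$, and let $R_n(P)$ be the expected excess risk of an estimated classifier. Suppose that the Bayes rule changes sign at $K$ points, the thresholds, and that $E(Y|X=x)$ vanishes there to order $\theta\ge0$. The case $\theta=0$ is a jump, and $\theta=1$ is the cube root case of [MvdG05].

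For $\theta=0$, Mohammadi [Moh06] penalizes the empirical risk by the number of thresholds and obtains the rate $(\log n)/n$. With $r_n=n^{-(1+\theta)/(1+2\theta)}$, she also gives lower bounds of the two forms
$$\liminf_n\ \sup_{P}\ R_n(P)/r_n>0,\qquad \sup_{P}\ \limsup_n\ R_n(P)/r_n>0 .$$
The first holds for all large $n$, with a moving $P$. The second, which comes from Baire's theorem, holds at a fixed $P$ along a subsequence. It is natural to ask for both properties at once. For which rate $\psi_n$ does every estimator satisfy
$$\sup_P\ \liminf_n\ R_n(P)/\psi_n>0\ ? \tag{1.1}$$

We show that the answer is polynomially smaller than $r_n$, and that its exponent depends on the number of thresholds. The exact rate is
$$\psi_n=\Big(\frac{\log n}{n}\Big)^{\frac{1+\theta}{1+2\theta}}(n\log n)^{-\frac{1+\theta}{K}} . \tag{1.2}$$
Every estimator satisfies (1.1). Conversely, one estimator, which does not use $K$, has $\liminf_n R_n(P)/\psi_n<\infty$ at *every* $P$. For $K=1$ the rate is $n^{-2}$ at a jump, and $n^{-8/3}(\log n)^{-4/3}$ in the cube root case.

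For $\theta=0$ our estimator also has $R_n(P)=O((\log n)/n)$, the rate of [Moh06]. An estimator that guarantees a rate of smaller order has $R_n(P)\ge n^{-1-o(1)}$ at some $P$. The logarithm that separates the upper and lower bounds of [Moh06] is therefore exactly the cost of the gain. The favourable sample sizes depend on the unknown thresholds, so these results mark the limits of lower bounds rather than offer a better method for practice.

Rounding to a preferred point is the idea of Hodges, reported by Le Cam [LC53]. Le Cam also constructed an estimator that is superefficient along a subsequence on an uncountable set; see Vovk [Vov09] for a discussion. That a polynomial gain at one point costs a logarithm nearby is known from Brown and Low [BL96]. Lower bounds for all $n$ are classical when the model is unrestricted [DGL96, Theorem 7.2]. We have not found the rate (1.1) in the literature for thresholds or for a regular parametric model.

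The usual method for lower bounds at a fixed distribution draws $P$ from a prior, as in [AL98]. We prove that no prior chosen independently of the estimator can give (1.2). Instead we adapt the local lemma argument that Peres and Schlag [PS10] used in Diophantine approximation.

In Section 2 we prove a general rounding theorem, and in Section 3 we apply it to the penalized empirical risk minimizer. Section 4 shows that for $\theta=0$ an ordinary regular grid already gives the exponent $1+1/K$. The lower bounds are in Section 5, first for a general model and then for thresholds.

Throughout, $n\ge3$ and $|\cdot|$ is the maximum norm. A sequence is *negligible* if it is $O(n^{-p})$ for every $p$. The positive constants $c,C$ may change from line to line and do not depend on $n$.

## 2 A general rounding theorem

Let $\mathcal P$ be a class of distributions. Each $P\in\mathcal P$ has a parameter $a=a(P)\in[0,1]^K$, whose dimension $K=K(P)\ge1$ may be unknown. We put $|b-a|:=1$ if the dimensions of $a$ and $b$ differ. Fix $\alpha,\kappa>0$ and set
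$$r_n:=n^{-\alpha/\kappa},\qquad \rho_n:=\Big(\frac{\log n}{n}\Big)^{1/\kappa}(n\log n)^{-1/K},\qquad \psi_n:=\rho_n^\alpha . \tag{2.1}$$
We start from an estimator with exponential tails, whose scale can be bounded from the data.

**Assumption (A)** There are statistics $\hat a_n\in[0,1]^{\hat K_n}$ and $\hat A_n$ with the following property. For every $P\in\mathcal P$ there are constants $A,C>0$ and events $\Omega_n$, with $\mathbf P(\Omega_n^c)$ negligible, such that for all large $n$ we have $\hat K_n=K$ and $A\le\hat A_n\le C$ on $\Omega_n$, and
$$\mathbf P\big(\Omega_n,\ |\hat a_n-a|>A(x/n)^{1/\kappa}\big)\le Ce^{-x},\qquad x>0. \tag{2.2}$$

Split the positive integers into disjoint infinite arithmetic progressions $N_{K,j}$, $K,j\ge1$, for instance according to the exponent of $2$ in $n$. For $n\in N_{K,j}$ with $2^i\le n<2^{i+1}$, let $m_n$ be the smallest integer power of two with
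$$m_n\ge j\,(i2^{-i})^{1/\kappa}.$$
Given a shift $z_n\in\mathbb R^K$, define the lattice $\Gamma_n:=z_n+m_n\mathbb Z^K$.

Choose a sequence $\Lambda_n\ge1$ with $\Lambda_n=O(\log n)$. If $\hat a_n$ has the dimension of $\Gamma_n$ and
$$\operatorname{dist}(\hat a_n,\Gamma_n)\le2\hat A_n(2\Lambda_n/n)^{1/\kappa},$$
let $\tilde a_n$ be a nearest lattice point, projected onto the unit cube. Otherwise let $\tilde a_n:=\hat a_n$.

**Lemma 2.1** *Suppose Assumption (A), and let $P\in\mathcal P$. For any shifts,*
$$E|\tilde a_n-a|^\alpha=O\big((\Lambda_n/n)^{\alpha/\kappa}\big). \tag{2.3}$$
*Moreover, there is a $j$ such that for all large $n\in N_{K,j}$ with $\operatorname{dist}(a,\Gamma_n)\le An^{-1/\kappa}$,*
$$E|\tilde a_n-a|^\alpha\le\operatorname{dist}(a,\Gamma_n)^\alpha+Cr_ne^{-\Lambda_n}. \tag{2.4}$$

**Proof** Since $\Lambda_n=O(\log n)$, the event $\Omega_n^c$ contributes $o(r_ne^{-\Lambda_n})$. Put $y_n:=A(2\Lambda_n/n)^{1/\kappa}$. On $\Omega_n$ we have $|\tilde a_n-a|\le|\hat a_n-a|+Cy_n$. Integration of (2.2) gives $E(|\hat a_n-a|^{2\alpha};\Omega_n)\le Cr_n^2$, and (2.3) follows.

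Choose $j$ so large that $m_n>4y_n$ for all large $n\in N_{K,j}$. For $n$ as in the statement, let $b\in\Gamma_n$ be nearest to $a$, so that $|b-a|\le y_n$. If $\Omega_n$ occurs and $|\hat a_n-a|\le y_n$, then $|\hat a_n-b|\le2y_n<m_n/2$. In that case $\hat a_n$ is rounded to $b$, and $|\tilde a_n-a|\le|b-a|$.

On the rest of $\Omega_n$ we have $|\tilde a_n-a|\le C|\hat a_n-a|$. By (2.2) this event has probability at most $Ce^{-2\Lambda_n}$. The Cauchy–Schwarz inequality bounds its contribution by $Cr_ne^{-\Lambda_n}$. □

We now choose the shifts. The sample sizes between $n$ and $2n$ can sweep a lattice cell with precision of order $m_nn^{-1/K}$. We gain a further factor $(\log n)^{-1/K}$ by sharing the sweep among about $\log n$ such blocks, although their meshes differ. A similar logarithmic saving is known for unavoidable sets of words [Myk72].

**Lemma 2.2** *The shifts can be chosen so that, for all $K,j$ and every $a\in\mathbb R^K$,*
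$$\operatorname{dist}(a,\Gamma_n)\le C\rho_n\quad\text{for infinitely many }n\in N_{K,j},$$
*where $C$ does not depend on $a$.*

**Proof** Fix $K$ and $j$, and let $D_i:=N_{K,j}\cap[2^i,2^{i+1})$. For large $i$ this block has at least $c2^i$ elements. They share one mesh $m_{(i)}$, which is non-increasing in $i$. Let $q_i$ be the largest power of two with $q_i^K\le\#D_i$. Then $q_i\ge c2^{i/K}$.

Put $\epsilon:=\min\{1,\kappa/(2K)\}$. Take a large $i_0$, let $J:=\lfloor(\epsilon i_0)^{1/K}\rfloor$, and consider the $J^K$ blocks with $i_0\le i<i_0+J^K$. Let $m_*$ be the mesh of the last one. For each of these blocks,
$$1\le m_{(i)}/m_*\le2\cdot2^{\epsilon i_0/\kappa}\le2\cdot2^{i_0/(2K)}\le q_i .$$
Hence $m_{(i)}/m_*$ and $q_im_*/m_{(i)}$, being powers of two, are integers.

Divide $[0,m_*)^K$ into $J^K$ cubes of side $m_*/J$, and assign one cube $Q_i$ to each block. The set
$$(Q_i+m_*\mathbb Z^K)\cap[0,m_{(i)})^K$$
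consists of $(m_{(i)}/m_*)^K$ cubes of side $m_*/J$. Divide each of them into $(q_im_*/m_{(i)})^K$ equal cubes. This produces $q_i^K\le\#D_i$ cubes of side $m_{(i)}/(Jq_i)$. Use each of their centres as a shift $z_n$ for some $n\in D_i$.

Every $a$ lies in $Q_i+m_*\mathbb Z^K$ for one of these $i$. It is then within $m_{(i)}/(Jq_i)$ of $\Gamma_n$ for some $n\in D_i$. Since $i\le2i_0$, we have $J\ge c(\log n)^{1/K}$, so this distance is at most $C\rho_n$. Repeat the construction on infinitely many disjoint ranges of blocks, and put $z_n=0$ for the unused $n$. □

**Theorem 2.3** *Suppose Assumption (A), and let $1\le\Lambda_n=O(\log n)$. There is an estimator that satisfies, for every $P\in\mathcal P$, both (2.3) and*
$$\liminf_n\frac{E|\tilde a_n-a|^\alpha}{\psi_n+r_ne^{-\Lambda_n}}<\infty .$$

**Proof** Use the shifts of Lemma 2.2. Since $\rho_n=o(n^{-1/\kappa})$, Lemma 2.1 applies. □

If a null set of parameters may be ignored, random shifts do slightly better.

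**Theorem 2.4** *Suppose Assumption (A), and fix $K$. Let $\epsilon_n\in[1/n,1]$ be non-increasing, with*
$$\sum_n\frac{\epsilon_n^K}{n\log n}=\infty . \tag{2.5}$$
*For every probability measure $\Pi$ on $[0,1]^K$ there is an estimator such that*
$$\liminf_n\ E|\tilde a_n-a|^\alpha/(\epsilon_n\rho_n)^\alpha<\infty$$
*for all $P$ with $a(P)$ in a set of $\Pi$-measure one.*

**Proof** Take $\Lambda_n:=1+3\alpha\log n$, so that $r_ne^{-\Lambda_n}\le(\epsilon_n\rho_n)^\alpha$. For $n\in\bigcup_jN_{K,j}$, draw the shifts independently and uniformly from $[0,m_n)^K$.

For fixed $a$ and $j$, the events $\{\operatorname{dist}(a,\Gamma_n)\le\epsilon_n\rho_n\}$, $n\in N_{K,j}$, are independent. Their probabilities are at least $c\epsilon_n^K/(n\log n)$. By monotonicity, the series (2.5) also diverges along $N_{K,j}$, so infinitely many of the events occur almost surely. By Fubini's theorem, some choice of the shifts works for all $j$ and $\Pi$-almost all $a$. Now apply (2.4). □

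## 3 An application: an unknown number of thresholds

For $b\in[0,1]^k$ and $\sigma\in\{-1,1\}$, let
$$h_{b,\sigma}(x):=\sigma(-1)^{\#\{j:\,b_j\le x\}} .$$
Let $\mathcal H$ consist of these classifiers with $k\ge0$ and $0<b_1<\dots<b_k<1$, and write $K(h):=k$. Put $L(h):=P(h(X)\ne Y)$, and let $L_n(h)$ be its empirical version.

We write $f^\pm$ for the Lebesgue densities of $P(X\in\cdot\,,Y=\pm1)$, and put $g:=f^++f^-$ and $s:=f^+-f^-$. The following class imposes conditions (5.36) and (5.37) of [Moh06] at each threshold.

**Definition** Let $K\ge1$ and $\theta\ge0$. A distribution $P$ belongs to $\mathcal P_{K,\theta}$ if $g$ is bounded and there are $h_P=h_{a,\sigma}\in\mathcal H$ with $K$ thresholds and constants $c,C>0$ such that, almost everywhere,
$$c\,d(x)^\theta\le h_P(x)s(x)\le C\,d(x)^\theta,\qquad d(x):=\min_j|x-a_j|, \tag{3.1}$$
and $f^\pm\ge c$ in a neighbourhood of each $a_j$. The constants may depend on $P$.

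Thus $h_P$ is the Bayes rule. The excess risk of a measurable $h:[0,1]\to\{-1,1\}$ is
$$\Delta_P(h):=L(h)-L(h_P)=\int_{\{h\ne h_P\}}|s|\,dx,$$
and $R_n(P)$ is its expectation for the estimator under discussion. We take
$$\alpha:=1+\theta,\qquad\kappa:=1+2\theta,$$
so that (2.1) agrees with (1.2). Let
$$\hat h_n=h_{\hat a_n,\hat\sigma_n}\in\arg\min_{h\in\mathcal H}\big(L_n(h)+n^{-1/3}K(h)\big)$$
be a measurable penalized empirical risk minimizer.

**Lemma 3.1** *For fixed $\theta$, the estimator $\hat a_n$ satisfies Assumption (A) on $\bigcup_K\mathcal P_{K,\theta}$. In addition, $\hat\sigma_n=\sigma$ on $\Omega_n$ for large $n$.*

**Proof** For an interval $I$, let $G_n(I)$ be the fraction of the $X_i$ in $I$, and let $S_n(I):=n^{-1}\sum_iY_i1(X_i\in I)$. Let $\Omega_n$ be the event that, for all $I$, these differ from $\int_Ig$ and $\int_Is$ by at most $n^{-2/5}$. The Dvoretzky–Kiefer–Wolfowitz inequality states that $\mathbf P(\sup|F_n-F|>y)\le2e^{-2ny^2}$ for an empirical distribution function [Mas90]. Applied to $X+Y$, it shows that $\mathbf P(\Omega_n^c)$ is negligible.

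We first locate the thresholds. On $\Omega_n$ we have $|L_n(h)-L(h)|\le(K(h)+1)n^{-2/5}$ for all $h\in\mathcal H$. Comparison with $h_P$ gives
$$0\le\Delta_P(\hat h_n)\le(K-\hat K_n)n^{-1/3}+(\hat K_n+K+2)n^{-2/5}.$$
For large $n$ this forces $\hat K_n\le K$ and $\Delta_P(\hat h_n)\le Cn^{-1/3}$.

Put $\xi_n:=n^{-1/(4\alpha)}$. By (3.1), an error on all of $(a_j-\xi_n,a_j)$ or on all of $(a_j,a_j+\xi_n)$ costs at least $cn^{-1/4}$. So $\hat h_n$ changes sign, in the correct direction, within $\xi_n$ of every $a_j$. Hence $\hat K_n=K$, $\hat\sigma_n=\sigma$ and $|\hat a_n-a|\le\xi_n$.

Next we prove (2.2), with
$$c_*:=\operatorname{ess\,inf}|s|/d^\theta,\qquad g_*:=\operatorname{ess\,sup}g,\qquad A:=(4\alpha^2g_*/c_*^2)^{1/\kappa}.$$
Let $y_0:=A(x/n)^{1/\kappa}$. We may assume $y_0\le\xi_n$. Put
$$W(y):=\sum_iY_ih_P(X_i)1(a_j\le X_i<a_j+y).$$
Moving the $j$th threshold of $\hat h_n$ to $a_j$ cannot decrease $L_n$. So if $\Omega_n$ occurs and $\hat a_{n,j}>a_j+y_0$, then $W(y)\le0$ for some $y\in[y_0,\xi_n]$.

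The last event depends only on the observations in an interval of probability $p\le1/2$. Their law has a density with respect to that of a Poisson process with intensity $nP$ on this interval. At a configuration of $k$ points the density is
$$\mathbf P(\mathrm{Poi}(n-np)=n-k)\,/\,\mathbf P(\mathrm{Poi}(n)=n),$$
which is bounded by an absolute constant, by Stirling's formula. We may therefore work with the Poisson process. For $0\le\tau\le1$,
$$\Phi(y):=\log Ee^{-\tau W(y)}=n\int_{a_j}^{a_j+y}\big(g(\cosh\tau-1)-|s|\sinh\tau\big)\le n\Big(g_*y\tau^2-\frac{c_*\tau y^\alpha}{\alpha}\Big).$$
Take $\tau:=c_*y_0^\theta/(2\alpha g_*)$, which is at most $1$ because $|s|\le g$. For $y_0\le y\le\xi_n$ we obtain
$$\Phi(y)\le-nc_*^2y_0^\kappa/(4\alpha^2g_*)=-x .$$
If $W(y)\le0$ for such a $y$, the mean one martingale $\exp(-\tau W-\Phi)$ reaches $e^x$. This has probability at most $e^{-x}$. The left side of $a_j$ is treated in the same way, and summation over $j$ gives (2.2).

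It remains to estimate $A$. Divide $[0,1]$ into $q:=\lceil\log n\rceil$ equal cells $I$, and let $\hat d(I)$ be the distance from $I$ to the estimated thresholds. Put
$$\hat g:=\max_IqG_n(I),\qquad\hat c:=\min_{I:\ \hat d(I)\ge q^{-1/2}}\ q|S_n(I)|/\hat d(I)^\theta .$$
On $\Omega_n$, for large $n$, the function $s$ has constant sign on each cell in this minimum. Also $d(x)/\hat d(I)\to1$ uniformly on these cells. Thus $\hat g$ and $\hat c$ are, up to a uniform $o(1)$, the largest cell average of $g$ and the smallest admissible cell average of $|s|/d^\theta$.

By Lebesgue's differentiation theorem they tend to $g_*$ and $c_*$, uniformly on $\Omega_n$. Let $\hat A_n:=2(4\alpha^2\hat g/\hat c^2)^{1/\kappa}$, or $\hat A_n:=1$ when this is undefined. Then $A\le\hat A_n\le3A$ on $\Omega_n$ for large $n$. □

**Theorem 3.2** *Let $\theta\ge0$ and $1\le\Lambda_n=O(\log n)$. There is one estimator such that, for all $K$ and all $P\in\mathcal P_{K,\theta}$,*
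$$R_n(P)=O\Big((\Lambda_n/n)^{\frac{1+\theta}{1+2\theta}}\Big) \tag{3.2}$$
*and*
$$\liminf_n\frac{R_n(P)}{\psi_n+r_ne^{-\Lambda_n}}<\infty . \tag{3.3}$$
*In particular, $\Lambda_n=2(1+\theta)\log n$ gives $\liminf_nR_n(P)/\psi_n<\infty$.*

**Proof** Use the classifier $h_{\tilde a_n,\hat\sigma_n}$. For $b\in[0,1]^K$, the classifiers $h_{b,\sigma}$ and $h_{a,\sigma}$ can differ only between $a_j$ and $b_j$ for some $j$. So (3.1) and Lemma 3.1 give, for large $n$,
$$R_n(P)\le CE|\tilde a_n-a|^\alpha+\mathbf P(\Omega_n^c). \tag{3.4}$$
Now apply Theorem 2.3. For the last assertion, note that $\psi_n\ge r_nn^{-2\alpha}$. □

## 4 Thresholds on a regular grid

The polynomial gain also occurs for estimators that were not designed for it. Let $\theta=0$ and $q_n:=\lfloor n/(\log n)^2\rfloor$. We minimize $L_n(h)+\lambda_nK(h)$ over the $h\in\mathcal H$ whose thresholds are multiples of $1/q_n$, where $0\le\lambda_n\to0$. This covers a penalty of order $(\log n)/n$, as in [Moh06]. For $\lambda_n=0$ it is the histogram rule.

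**Theorem 4.1** *For all $K$ and all $P\in\mathcal P_{K,0}$, this estimator satisfies*
$$\liminf_n\ q_n^{1+1/K}R_n(P)<\infty .$$

**Proof** Dirichlet's theorem [Sch80, Chapter II] gives, for every $a\in\mathbb R^K$, infinitely many $q$ with
$$\operatorname{dist}(a,q^{-1}\mathbb Z^K)\le q^{-1-1/K}.$$
The sequence $q_n$ takes every large integer value. Consider a large $n$ for which $q=q_n$ has this property, and let $h^*$ be $h_P$ with its thresholds moved to the nearest grid points. Then $\Delta_P(h^*)\le Cq^{-1-1/K}$.

In each grid cell $I$, the classifiers $h^*$ and $h_P$ differ on a length $o(1/q)$. Hence $\int_Ih^*s\ge2c/q$ for some $c>0$. By Bernstein's inequality, with probability at least $1-q\exp(-c'n/q)$, we have $h^*(I)S_n(I)\ge c/q$ for all cells. The exceptional probability is negligible.

On this event, a grid classifier that differs from $h^*$ on a set of length $y$ has empirical risk at least $L_n(h^*)+cy$. If it has fewer than $K$ thresholds, it differs from $h^*$ on a whole interval of constancy of $h^*$, and then $cy>K\lambda_n$. So $h^*$ is the unique minimizer. □

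## 5 Lower bounds for all large sample sizes

We now show that both terms in the denominator of (3.3) are needed. The term $\psi_n$ applies to all estimators. The exponential term applies, up to the constant in its exponent, to those that satisfy (3.2).

### 5.1 A general model

Consider any decision problem with i.i.d. observations and excess risk $\Delta_P(h)\in[0,1]$. Fix a sequence of estimators, possibly randomized, with expected excess risks $R_n(P)$. Let $H(P,Q)$ denote relative entropy.

Let $\mathcal T$ be the compact space of sequences $\omega=(\omega_1,\omega_2,\dots)$ with $\omega_k\in\{0,1\}^K$. Let $\mu$ be the uniform product measure, and put $t(\omega):=\sum_k\omega_k2^{-k}\in[0,1]^K$. A *cylinder of side $2^{-k}$* is obtained by fixing $\omega_1,\dots,\omega_k$. A set whose image under $t$ has diameter less than $2^{-k}$ meets at most $2^K$ such cylinders.

**Assumption (B)** There are distributions $P_\omega$, $\omega\in\mathcal T$, and a constant $B\ge1$ such that
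$$H(P_\omega,P_{\omega'})\le B\ell^\kappa\quad\text{whenever $\omega,\omega'$ lie in one cylinder of side }\ell, \tag{5.1}$$
$$\Delta_{P_\omega}(h)+\Delta_{P_{\omega'}}(h)\ge|t(\omega)-t(\omega')|^\alpha/B\quad\text{for all }\omega,\omega',h, \tag{5.2}$$
and the functions $\omega\mapsto\Delta_{P_\omega}(h)$ are equicontinuous.

We write $R_n(\omega)$ for $R_n(P_\omega)$. It is continuous in $\omega$, by equicontinuity, (5.1) and Pinsker's inequality. The first lemma is a variant of Lemma 5.2 in [Moh06].

**Lemma 5.1** *Suppose that $\Delta_P(h)+\Delta_Q(h)\ge\gamma>0$ for all $h$, and that $R_n(P)\le\gamma/8$. Then*
$$R_n(Q)\ge\tfrac\gamma2\,e^{-2nH(P,Q)-1}.$$

**Proof** Let $p$ and $q$ be the probabilities, under $P$ and $Q$, that the estimator has $\Delta_Q\ge\gamma/2$. Markov's inequality gives $p\ge3/4$. The data processing inequality gives $nH(P,Q)\ge p\log(1/q)-\log2$. Hence $q\ge e^{-2nH(P,Q)-1}$. □

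The next lemma says that, at one sample size, the set where the risk is very small is sparse in every short cylinder. Let $\ell_n$ be the largest power of two with
$$Bn\ell_n^\kappa\le\frac{\alpha}{4K}\log n .$$

**Lemma 5.2** *Suppose Assumption (B). There are $C_1$ and $n_1$, depending only on $B,\alpha,\kappa,K$, with the following property. For $n\ge n_1$ and $0<\epsilon\le1$, the set*
$$\{\omega:R_n(\omega)\le(\epsilon\rho_n)^\alpha\}$$
*is contained in a union $E_n$ of cylinders of side at least $\epsilon\rho_n$, such that*
$$\mu(E_n\cap Z)\le\frac{C_1\epsilon^K}{n\log n}\,\mu(Z)\quad\text{for every cylinder $Z$ of side }\ell_n . \tag{5.3}$$

**Proof** Call the points of this set good. If two good points lie in one cylinder of side $\ell$, then Lemma 5.1, (5.1) and (5.2) give
$$|t(\omega)-t(\omega')|^\alpha\le8B(\epsilon\rho_n)^\alpha\exp(2Bn\ell^\kappa). \tag{5.4}$$
We use this at two scales.

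With $\ell=\ell_n$, it shows that the good points of $Z$ have an image of diameter at most $C\rho_nn^{1/(2K)}=o(n^{-1/\kappa})$. Let $\delta_n$ be the largest power of two not exceeding $n^{-1/\kappa}$. For large $n$, these points meet at most $2^K$ cylinders of side $\delta_n$.

With $\ell=\delta_n$, it shows that the good points of each such cylinder have an image of diameter at most $C_0\epsilon\rho_n$, where $C_0:=(8Be^{2B})^{1/\alpha}\ge1$. Let $v_n$ be the power of two in $(C_0\epsilon\rho_n,2C_0\epsilon\rho_n]$, and let $E_n$ be the union of the cylinders of side $v_n$ that contain a good point.

For large $n$ we have $v_n\le\ell_n$, and $Z$ contains at most $4^K$ of these cylinders. Their relative measure in $Z$ is at most $4^K(v_n/\ell_n)^K$. Since $(\rho_n/\ell_n)^K\le C/(n\log n)$, this proves (5.3). □

For fixed $\epsilon$ the bounds in (5.3) have a divergent sum, so the Borel–Cantelli lemma does not apply. However, $E_n$ interacts only with the sets $E_i$ for which $i$ exceeds a fixed power of $n$. Following the method of [PS10], we need only control the sum over that range.

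**Theorem 5.3** *Suppose Assumption (B). There are $c>0$ and $n_0$, depending only on $B,\alpha,\kappa,K$, such that for every sequence of estimators some $\omega\in\mathcal T$ satisfies*
$$R_n(\omega)\ge c\,\psi_n\qquad\text{for all }n\ge n_0 .$$

**Proof** Choose $\nu\in(0,1)$ with $\nu(1/\kappa+1/K)<1/\kappa$. Then choose $\epsilon\in(0,1]$ with
$$C_1\epsilon^K(1+\log(1/\nu))\le1/4,$$
and put $p_i:=C_1\epsilon^K/(i\log i)$ for $i\ge3$. Comparison with an integral gives
$$\sum_{i\ge3,\ n^\nu<i\le n}p_i\le1/4 . \tag{5.5}$$
By the choice of $\nu$, there is $n_0\ge n_1$ such that
$$\epsilon\rho_i\ge\ell_n\qquad\text{whenever }n\ge n_0,\ \ 3\le i\le n^\nu. \tag{5.6}$$

Take the sets $E_n$ from Lemma 5.2. Put $F_n:=\mathcal T\setminus\bigcup_{n_0\le i\le n}E_i$, so that $F_n=\mathcal T$ for $n<n_0$. We prove by induction that
$$\mu(F_n)\ge(1-2p_n)\mu(F_{n-1}),\qquad n\ge n_0 . \tag{5.7}$$

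Let $k:=\lfloor n^\nu\rfloor$. The earlier cases of (5.7), together with (5.5), give $\mu(F_{n-1})\ge\mu(F_k)/2$. By (5.6), $F_k$ is a union of cylinders of side $\ell_n$. Summing (5.3) over them, we obtain
$$\mu(E_n\cap F_{n-1})\le\mu(E_n\cap F_k)\le p_n\mu(F_k)\le2p_n\mu(F_{n-1}).$$
This proves (5.7).

The sets $F_n$ are thus non-empty, compact and decreasing. Any $\omega$ in their intersection has $R_n(\omega)>\epsilon^\alpha\psi_n$ for all $n\ge n_0$. □

The second bound uses Baire's theorem, as in [MM07] and [Moh06]. Here it turns a pointwise upper bound into a locally uniform one, to which the idea of [BL96] applies.

**Theorem 5.4** *Suppose Assumption (B), and let $1\le\Lambda_n=O(\log n)$. Assume that $R_n(\omega)=O((\Lambda_n/n)^{\alpha/\kappa})$ for every $\omega$. Then there are a cylinder $Z$ and a constant $C$ such that, for all large $n$,*
$$\inf_{\omega\in Z}R_n(\omega)\ge r_ne^{-C\Lambda_n}.$$

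**Proof** The closed sets
$$\{\omega:R_n(\omega)\le M(\Lambda_n/n)^{\alpha/\kappa}\text{ for all }n\},\qquad M=1,2,\dots,$$
cover $\mathcal T$. By Baire's theorem, one of them contains a cylinder $Z$. Let $\ell$ be the smallest power of two with
$$\gamma:=(\ell/2)^\alpha/B\ge8M(\Lambda_n/n)^{\alpha/\kappa}.$$
Then $n\ell^\kappa\le C\Lambda_n$, and $\ell$ is less than the side of $Z$ for large $n$.

Given $\omega\in Z$, choose $\omega'$ in the same cylinder of side $\ell$ with $|t(\omega)-t(\omega')|\ge\ell/2$. Then $\omega'\in Z$, so $R_n(\omega')\le\gamma/8$. Lemma 5.1 gives
$$R_n(\omega)\ge\tfrac\gamma2\exp(-2Bn\ell^\kappa-1)\ge r_ne^{-C\Lambda_n}.\qquad\square$$

### 5.2 Optimality for thresholds

To verify Assumption (B), it is not enough to translate the regression function. For $\theta>1/2$, a translation by $\ell$ typically has relative entropy of order $\ell^2$, which is too large for (5.1). We instead let the $k$th binary digit of a threshold affect only a neighbourhood whose length is of order $2^{-k}$. We give $\mathcal P_{K,\theta}$ the total variation distance.

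**Lemma 5.5** *Every neighbourhood of every $P\in\mathcal P_{K,\theta}$ contains a family that satisfies Assumption (B) with $\alpha=1+\theta$ and $\kappa=1+2\theta$. All its members have the same distribution of $X$ as $P$.*

**Proof** First let $u\in\{0,1\}^{\mathbb N}$. Put $t_k:=\sum_{i\le k}u_i2^{-i}$ and $t:=\lim_kt_k$. Define $\zeta_u:\mathbb R\to\mathbb R$ to be the identity outside $[-2,2]$, with
$$\zeta_u(t_k\pm2^{1-k})=\pm2^{1-k}\quad(k\ge0),\qquad\zeta_u(t)=0,$$
and linear between consecutive nodes. The nodes with indices $k$ and $k+1$ on one side are $2^{-k}\mp u_{k+1}2^{-k-1}$ apart. So $\zeta_u$ is an increasing homeomorphism with slopes in $[2/3,2]$. Outside $[t_k-2^{1-k},t_k+2^{1-k}]$ it depends only on $u_1,\dots,u_k$.

Choose $w>0$ so small that the intervals $I_j:=[a_j-2w,a_j+2w]$ are disjoint, lie in $(0,1)$, and carry the bound $f^\pm\ge c$. On $I_j$, the density $g$ is bounded away from $0$ and $\infty$. The regression function $\eta:=s/g$ satisfies there
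$$c|x-a_j|^\theta\le|\eta(x)|\le C|x-a_j|^\theta,\qquad|\eta(x)|\le1-c .$$

For $\omega\in\mathcal T$ with coordinate sequences $\omega^1,\dots,\omega^K$, put
$$T_\omega(x):=a_j+w\,\zeta_{\omega^j}\big((x-a_j)/w\big),\qquad x\in I_j,$$
and $T_\omega(x):=x$ elsewhere. Let $P_\omega$ have marginal density $g$ and regression function $\eta_\omega:=\eta\circ T_\omega$. Since $T_\omega$ is bi-Lipschitz, $P_\omega\in\mathcal P_{K,\theta}$, with thresholds $a+wt(\omega)$ and constants that do not depend on $\omega$. Its distance from $P$ is $O(w)$.

Suppose that $\omega,\omega'$ lie in one cylinder of side $\ell$. Then $\eta_\omega=\eta_{\omega'}$ outside $K$ intervals of length $4w\ell$, on which both functions are $O(\ell^\theta)$. Bounding relative entropy by the chi-square divergence gives
$$H(P_\omega,P_{\omega'})\le\int_{\bigcup_jI_j}\frac{(\eta_\omega-\eta_{\omega'})^2}{1-\eta_{\omega'}^2}\,g\,dx\le C\ell^{1+2\theta}.$$
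This is (5.1).

For arbitrary $\omega,\omega'$, choose $j$ so that their $j$th thresholds are $y:=w|t(\omega)-t(\omega')|$ apart. Between these thresholds the two Bayes rules disagree, so at each point any $h$ differs from one of them. On the middle third of this interval, both $g|\eta_\omega|$ and $g|\eta_{\omega'}|$ are at least $cy^\theta$. This gives (5.2).

Finally, $|\Delta_P(h)-\Delta_Q(h)|$ is at most twice the total variation distance between $P$ and $Q$. Equicontinuity therefore follows from (5.1). □

Lemma 5.5 and Theorems 5.3 and 5.4 give the converse of Theorem 3.2.

**Theorem 5.6** *Let $\mathcal U\subseteq\mathcal P_{K,\theta}$ be non-empty and open, and consider any sequence of estimators.*

*(a) There is $P\in\mathcal U$ with $R_n(P)\ge c\psi_n$ for all $n\ge n_0$. The constants $c>0$ and $n_0$ do not depend on the estimators.*

*(b) If (3.2) holds for all $P\in\mathcal U$, where $1\le\Lambda_n=O(\log n)$, then there are $P\in\mathcal U$ and $C$ with $R_n(P)\ge r_ne^{-C\Lambda_n}$ for all large $n$.*

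By part (a) and Theorem 3.2, the rate (1.2) is exact. Part (b) with $\Lambda_n=o(\log n)$ gives $R_n(P)\ge r_nn^{-o(1)}$, so a polynomial gain at every $P$ requires the full logarithm. With $\Lambda_n=1$ it shows that an estimator with rate $r_n$ at every $P$ obeys the lower bound $cr_n$ for all large $n$, at a dense set of distributions.

The distribution in part (a) has to be chosen after the estimator. By a prior we mean a probability measure on $\mathcal P_{K,\theta}$ for which $a(P)$ is measurable.

**Corollary 5.7** *Let $\epsilon_n\in[1/n,1]$ be non-increasing. There is a prior under which every estimator satisfies $R_n(P)/(\epsilon_n^\alpha\psi_n)\to\infty$ almost surely if and only if*
$$\sum_n\frac{\epsilon_n^K}{n\log n}<\infty .$$
*Moreover, for every prior some estimator has $\liminf_nR_n(P)/\psi_n=0$ almost surely.*

**Proof** If the series converges, then $\epsilon_n\to0$. Draw $\omega$ from $\mu$ and take $P_\omega$ from Lemma 5.5. For each positive integer $M$, apply Lemma 5.2 with $\epsilon=M\epsilon_n$ for large $n$, and then the Borel–Cantelli lemma.

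If the series diverges, Theorem 2.4 and (3.4) give, for any prior, an estimator with $\liminf_nR_n(P)/(\epsilon_n^\alpha\psi_n)<\infty$ almost surely. The last assertion follows by taking $\epsilon_n=(\log\log n)^{-1/K}$ for large $n$. □

The general theorems also answer (1.1) in the setting of Hodges' example.

**Corollary 5.8** *Let the observations be i.i.d. $N(a,I_K)$ with $a\in[0,1]^K$, and let*
$$\psi_n=n^{-1-2/K}(\log n)^{1-2/K}.$$
*Every estimator $T_n$ has $\liminf_nE|T_n-a|^2/\psi_n>0$ at some $a$. Some estimator has $\liminf_nE|T_n-a|^2/\psi_n<\infty$ at every $a$.*

**Proof** Projection onto the cube does not increase the loss, so we may assume $T_n\in[0,1]^K$. Take $\alpha=\kappa=2$. Assumption (A) holds for the projected sample mean, with $\hat A_n=A=\sqrt2$. Assumption (B) holds for $P_\omega=N(t(\omega),I_K)$, with $B=\max\{2,K/2\}$. Apply Theorem 5.3, and Theorem 2.3 with $\Lambda_n=4\log n$. □
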